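# INDEPENDENT CANDIDATES SQUARE THE ERROR: SHARP FINAL-ITERATE GUARANTEES FOR ITERATIVE Q-GUIDED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

IQ-Diff aligns a frozen diffusion sampler by choosing among $N$ independent candidates at each of $H$ denoising steps, using $K$ accumulated Q-functions. Its known guarantee is of order $1/K+\varepsilon+K\varepsilon^2$ and requires Q-error at most $\varepsilon$ everywhere. We improve both the rate and the hypothesis, for the same algorithm. Under a density condition on candidate values, the final gap is $O(K^{-2}+\varepsilon^2)$. This order is attained on every instance satisfying the condition, and we compute the leading constant for exact evaluation. If the densities are uniformly bounded, the gap is linear in mean-square Q-error. Without the density condition, the gap is still $o(1/K+\varepsilon)$ on every instance. Finally, we replace uniform accuracy by the excess risk $\eta$ of the on-policy regression that the algorithm runs. With no coverage assumption, the worst-case error floor is $\eta^{1/N}$ times a power of $\log(1/\eta)$, and we determine that power exactly.

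## 1 INTRODUCTION

A diffusion sampler can be steered without gradients by drawing several candidates for each denoising transition and preferring those with high predicted reward (Li et al., 2025). This is useful when the reward comes from a simulator that only scores finished samples. IQ-Diff (Anonymous, 2026) learns the predictions in rounds. Each round fits a Q-function, or critic, to rollouts of the current sampler and adds it to the selection score.

The main theorem of that paper bounds the gap $g_K$ between the best $N$-candidate selector and the sampler returned after $K$ rounds. For step size $\rho$, reward bound $V_{\max}$, and uniform relative Q-error $\varepsilon$, it reads

$$g_K\le \frac{H\log N}{\rho K}+\frac{2HV_{\max}}{K}+H\varepsilon+\frac{\rho H(H+K)\varepsilon^2}{32}.\tag{1}$$

This bound is first order in both $1/K$ and $\varepsilon$, and it diverges as $K\to\infty$. Its accuracy hypothesis also does not follow from a small regression loss.

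The proof of (1) never uses the independence of the candidates within a step. Independence has two consequences. The error on one candidate cannot be coordinated with the value of its competitor, which makes costly ranking mistakes rare. In addition, all candidates occasionally fall in the same region, so no selector can avoid that region entirely. We turn both facts into sharp guarantees.

### 1.1 Background and Contributions

Bound (1) follows the analysis of policy mirror descent (Agarwal et al., 2021; Xiao, 2022). For constant steps in finite horizon, Barua & Khodadadian (2026) also obtain a $1/K$ rate. Geometric rates are known for finite state spaces (Liu et al., 2024) and for increasing steps (Xiao, 2022). For greedy policies, a margin condition of exponent one gives regret quadratic in uniform error, but only the power $4/3$ of root-mean-square error (Hu et al., 2021). Those results assume an accurate estimate of the *optimal* Q-function, whereas IQ-Diff estimates only the values of its own iterates.

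We contribute the following.

- **A quadratic final-iterate bound.** Under a density condition, the gap is $O(K^{-2}+\varepsilon^2)$, with constants polynomial in $H$ and $N$. The bound also covers mean-square error (Theorem 1). Without the condition, the gap is $o(1/K+\varepsilon)$ (Proposition 1).
- **Sharpness on every instance.** Both quadratic terms are necessary whenever the density condition holds. With exact critics, $K^2g_K$ converges to an explicit positive constant (Theorem 2).
- **A guarantee from the regression risk alone.** On-policy excess risk controls the final iterate for every $K$ and $\rho$. We determine the resulting floor, including its logarithmic factor (Theorem 3).

Appendix A discusses earlier work further and attributes the tools we borrow.

## 2 PRELIMINARIES

### 2.1 Denoising with Finite Candidates

A state $s_h=(x_h,h,c)$ consists of a noisy sample, the number of remaining steps, and a context. Action $a$ leads from $s=(x,h,c)$ to $sa:=(a,h-1,c)$. The reward $R(x_0;c)$ is received at level $0$.

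At state $s$, the frozen model proposes $a^1,\dots,a^N\sim\pi_0(\cdot\mid s)$. Write $z=(s,a^1,\dots,a^N)$. A *selector* $u$ is a measurable rule that picks index $j$ with probability $u(j\mid z)$. Its trajectory law and expectation are $\mathbb P_u$ and $\mathbb E_u$, and $a_h$ denotes the action selected at step $h$.

### 2.2 Values and the Optimal Selector

Let $V^u(s)$ be the expected reward from $s$, let $Q^u(s,a)=V^u(sa)$, and let $J(u)=\mathbb E_uR$. The optimal value within the candidate class satisfies

$$V^\star(s)=\mathbb E\Big[\max_jV^\star(sa^j)\,\Big|\,s\Big],\qquad V^\star=R\ \text{ at level }0.$$

It is attained by the selector $p^\star$ that picks the first maximizing index. We write $J_N^\star=J(p^\star)$.

## 3 METHODOLOGY

### 3.1 Accumulated Q-Guidance

Given critics $\widehat Q_0,\widehat Q_1,\dots$, IQ-Diff uses the selectors

$$p_k(j\mid z)\propto\exp\Big\{\rho\sum_{i<k}\widehat Q_i(s,a^j)\Big\}.\tag{2}$$

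The uniform selector $p_0$ reproduces the frozen sampler. Put $V_k=V^{p_k}$, $Q_k=Q^{p_k}$, and $g_K=J_N^\star-J(p_K)$. Our results hold for each realized sequence of critics, however it was trained.

### 3.2 Measuring Critic Error

Let $e_k=\widehat Q_k-Q_k$, and define

$$r_k(z)=\max_je_k(s,a^j)-\min_je_k(s,a^j),\qquad b_k=\min\{r_k,\ \rho r_k^2/16\}.$$

For a function $\phi$ of $z$ or of $s$, and $1\le q\le\infty$, set

$$\|\phi\|_q=\max_{1\le h\le H}\ \sup_u\ \|\phi(z_h)\|_{L^q(\mathbb P_u)}.$$

With $\varepsilon_q=\frac1K\sum_{k<K}\|r_k\|_q$ and $\beta_q=\frac1K\sum_{k<K}\|b_k\|_q\le\varepsilon_q$, define

$$A_q=\frac{H\log N}{\rho K}+\frac{2HV_{\max}}K+H\varepsilon_q+\frac{H(H-1)}2\beta_q.\tag{3}$$

We call the critics *uniformly $\varepsilon$-accurate* if $r_k\le\varepsilon$ everywhere for all $k<K$. This is the hypothesis of (1). In that case $A_q$ is at most the right side of (1), and $A_q=O(1/K+\varepsilon)$.

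### 3.3 Selection as Perturbed Ranking

A bar denotes an average over $k=0,\dots,K-1$. Let $\bar\Delta=V^\star-\bar V\ge0$. By the Gumbel-max representation of the softmax, $p_K$ picks the index $I$ maximizing $X_j+\xi_j$, where

$$X_j=V^\star(sa^j),\qquad \xi_j=\bar e(s,a^j)-\bar\Delta(sa^j)+\frac{G_j}{\rho K}.\tag{4}$$

The $G_j$ are independent standard Gumbel variables, of variance $\pi^2/6$. Given $s$, the pairs $(X_j,\xi_j)$ are independent and identically distributed.

## 4 THEORETICAL RESULTS

All proofs appear in Appendix B. The first assumption combines Assumptions 1 and 2 of Anonymous (2026) and excludes the trivial case $N=1$.

**Assumption 1 (Bounded reward and fixed proposal).** *The spaces are standard Borel. Rewards, kernels, and critics are measurable, critics are finite, and $|R|\le V_{\max}$. The initial law, $\pi_0$, $H$, $N\ge2$, and $\rho>0$ are fixed. Given the current state, the candidates are independent of each other and of the past.*

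**Assumption 2 (Value density).** *There is a measurable $L$ with $\|L\|_1<\infty$ such that, for each nonterminal $s$ and $a\sim\pi_0(\cdot\mid s)$, the variable $V^\star(sa)$ has a density $f_s\le L(s)$.*

Write $F_s$ for its distribution function. Assumption 2 concerns only the proposal and the reward. Section 5.1 verifies it for a class of nonlinear DDIM samplers.

**Theorem 1 (Quadratic final-iterate bound).** *Under Assumptions 1 and 2, for every $K\ge1$ and all $q,q'\in[1,\infty]$ with $1/q+1/q'=1$,*

$$g_K\le N(N-1)\,H\,\|L\|_{q'}\Big(A_{2q}^2+\frac{\pi^2}{3\rho^2K^2}\Big).\tag{5}$$

**Why the error is squared.** A perturbation of size $\delta$ changes the winner with probability $O(\delta)$, and a change costs $O(\delta)$. Taking $q=\infty$ gives $g_K=O(K^{-2}+\varepsilon^2)$ for uniformly accurate critics. A target gap $\tau$ therefore needs $O(\tau^{-1/2})$ rounds and accuracy of order $\tau^{1/2}$, where (1) asks for $O(\tau^{-1})$ rounds and accuracy of order $\tau$. If $L$ is bounded, taking $q=1$ gives $g_K=O(K^{-2}+\varepsilon_2^2)$.

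For a fixed instance and step size, let $\mathcal G(K,\varepsilon)$ be the supremum of $g_K$ over uniformly $\varepsilon$-accurate critics.

**Theorem 2 (Sharpness on every instance).** *Let Assumptions 1 and 2 hold.*

*(a) With exact critics, $W=\sum_{k\ge0}(V^\star-V_k)$ is bounded. Put $w_s(x)=\operatorname{Var}(W(sa)\mid V^\star(sa)=x)$ for $a\sim\pi_0(\cdot\mid s)$. Then*

$$\lim_{K\to\infty}K^2g_K=\binom N2\sum_{h=1}^H\mathbb E_{p^\star}\!\int f_{s_h}^2F_{s_h}^{N-2}\Big(\frac{\pi^2}{6\rho^2}+w_{s_h}\Big)dx\ \ge\ \frac{\pi^2H}{12\rho^2V_{\max}}.\tag{6}$$

*(b) There is $\varepsilon_0>0$ such that $\mathcal G(K,\varepsilon)\ge\varepsilon^2/(50V_{\max})$ for all $K\ge1$ and $\varepsilon\le\varepsilon_0$.*

*Consequently $\mathcal G(K,\varepsilon)=\Theta(K^{-2}+\varepsilon^2)$ as $1/K+\varepsilon\to0$.*

In particular, constant-step guidance never converges geometrically on these instances.

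**Without a density.** The order of (1) can be improved on every instance under its original hypotheses.

**Proposition 1 (General instances).** *Under Assumption 1, $g_K\le A_1+H\varepsilon_1$. Moreover, for every fixed instance and step size, $\mathcal G(K,\varepsilon)=o(1/K+\varepsilon)$ as $1/K+\varepsilon\to0$.*

For uniformly accurate critics, the first bound has no term growing in $K$. It is smaller than (1) once $\rho(K+1)\varepsilon>32$.

**From regression risk to reward.** The errors $\varepsilon_q$ involve selectors that were never run. IQ-Diff fits $\widehat Q_k$ by least squares on rollouts of $p_k$, and the population minimizer is $Q_k$. The left side of (7) is thus exactly the excess population risk of that regression.

**Assumption 3 (On-policy regression accuracy).** *For each $k<K$, $|\widehat Q_k|\le V_{\max}$ and*

$$\frac1H\sum_{h=1}^H\mathbb E_{p_k}\big[e_k(s_h,a_h)^2\big]\le\eta V_{\max}^2.\tag{7}$$

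Truncating a critic to $[-V_{\max},V_{\max}]$ cannot increase its risk. Define

$$\psi(\eta)=\eta^{1/N}\big(\log\tfrac1\eta\big)^{\gamma},\qquad \gamma=\begin{cases}H/2,&N=2,\\ (H-1)(N-1)/N,&N\ge3.\end{cases}$$

**Theorem 3 (The on-policy error floor).**

*(a) Under Assumptions 1 and 3 with $0<\eta\le1/e$, for every $K\ge1$,*

$$g_K\le\frac{H\log N}{\rho K}+\frac{2HV_{\max}}K+16H^{5/2}(2N^2)^H\,V_{\max}\,\psi(\eta).\tag{8}$$

*(b) For every $H\ge1$ and $N\ge2$ there are $c_0,\eta_0>0$ with the following property. For every $\rho>0$ and $0<\eta\le\eta_0$, some instance and critics satisfy Assumptions 1 and 3 in every round and have $g_K\ge c_0V_{\max}\psi(\eta)$ for all sufficiently large $K$.*

A region of proposal probability $\theta$ is selected with probability at least $\theta^N$, whatever the scores. Iterating this observation over $H$ steps would suggest the exponent $N^{-H}$. The theorem shows that the exponent stays at $1/N$, and that only the logarithms and constants accumulate.

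## 5 EXAMPLES

### 5.1 Diffusion Samplers with Value Densities

**Proposition 2 (Monotone Gaussian proposals).** *Let $x_H$ be Gaussian in $\mathbb R^d$, and let $\pi_0(\cdot\mid x,h)=\mathcal N(\lambda_hx+\mu_h(x),\sigma_h^2I)$ with $\lambda_h\in(0,1]$ and $\sigma_h>0$. Suppose $\mu_h$ and $R$ are bounded, measurable, and nondecreasing in the coordinatewise order. Suppose also that $R$ is $C^1$ with $\partial_1R(x)\ge ce^{-C|x|}$ for some $c,C>0$. Then Assumption 2 holds, with $\|L\|_q<\infty$ for all $q<\infty$.*

Consider DDIM (Song et al., 2021) with $0<\bar\alpha_H<\dots<\bar\alpha_0<1$ and $0<\sigma_h^2<1-\bar\alpha_{h-1}$. Its mean is $\lambda_hx$ plus a positive multiple of the denoiser, with $\lambda_h\in(0,1)$. The Jacobian of the exact denoiser is a positive multiple of the posterior covariance.

If the data have a log-supermodular density on a bounded box, so does the posterior, and its covariances are nonnegative (Karlin & Rinott, 1980). Proposition 2 then applies, for instance with $R(x)=\tanh(d^{-1}\sum_ix_i)$. This class includes multimodal ferromagnetic fields in any dimension.

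### 5.2 Independence Is Needed

Take $H=1$, a context $c$ uniform on $[0,1]$, and $R(x)=x$. Replace the independent candidates by the fixed pair $(0,c)$. The difference between their values has a bounded density.

A critic equal to $-R$ for $c\le t$ and to $R$ otherwise has $\varepsilon_2^2=4t^3/3$ and $g_K\ge t^2/4$. The gap is at least of order $\varepsilon_2^{4/3}$, so the mean-square form of Theorem 1 fails.

Theorem 3(a) fails too. Apply the schedule in Step 3 of Appendix B.6 to short intervals of contexts, with $-R$ as the steering critic. It brings the gap arbitrarily close to $1/2$ for any $\eta>0$.

### 5.3 On-Policy Accuracy Must Be Exponentially Fine in the Horizon

Let $x_H=0$, let each candidate add an independent $\mathrm{Exp}(1)$ increment, and let $R=\mathbf 1\{x_0\ge5H/4\}$. Zero critics leave the sampler unguided and satisfy (7) with $\eta=J(p_0)=e^{-\Omega(H)}$. Selecting the largest increment gives mean increment at least $3/2$, so $g_K\to1$ as $H\to\infty$.

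## 6 CONCLUSION

With independent candidates and value densities, the final gap of IQ-Diff has exact order $K^{-2}+\varepsilon^2$. With only a bound on its regression risk, its worst-case floor has exact order $\psi(\eta)$. Both results apply to the sampler as originally defined. The best dependence of the constants in (5) and (8) on $H$ and $N$ remains open.

## REFERENCES

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.

Anonymous. IQ-Diff: Iterative Q-guided sampling-time diffusion alignment with black-box physics rewards. Under review for ICLR 2027, 2026.

A. Barua and S. Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026.

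C. Boutilier et al. Planning and learning with stochastic action sets. *IJCAI*, 2018.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

S. Clémençon and S. Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. *ICML*, 2011.

A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.

J. Hu, Z. Yu, and L. Xia. Policy optimization in finite-horizon Markov decision processes. arXiv:2612.26733, 2026.

Y. Hu, N. Kallus, and M. Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479, 2021.

A. Huang et al. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 1980.

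X. Li et al. Derivative-free guidance in continuous and discrete diffusion models with soft value-based decoding. *NeurIPS*, 2025.

J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. Preprint, 2024.

Y. Mroueh. Information theoretic guarantees for policy alignment in large language models. Preprint, 2024.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

N. Vieillard et al. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.

S. Wang, J. Blanchet, and P. Glynn. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.

L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

## APPENDIX OVERVIEW

Appendix A places the results among earlier work. Appendix B proves them and states their limits.

## A EXTENDED RELATED WORK

**Policy mirror descent.** Treating the candidates as part of the state follows Boutilier et al. (2018) and Anonymous (2026). Lemma B.1 is a statewise version of the latter's telescoping argument, which builds on Xiao (2022). Proposition 1 uses the known nonnegativity of the regret of exponential weights (Gofer & Mansour, 2016). Error bounds that do not grow with the iteration count are known for KL-regularized value iteration (Vieillard et al., 2020). Hu et al. (2026) prove linear convergence of exact projected policy gradient in finite-horizon tabular problems under state coverage.

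**Margins and ranking.** Fast rates from rare near-ties appear in Farahmand (2011), Hu et al. (2021), and, for continuous actions, Wang et al. (2026). Hu et al. also derive margins from a lower bound on a directional derivative, an idea we use in Proposition 2. Conditioning on one item of a pair to exploit a bounded density comes from the ranking literature (Clémençon et al., 2008; Clémençon & Robbiano, 2011; Agarwal, 2014). Lemma B.2(a) is a form of that argument. Here the perturbation contains the suboptimality of every earlier sampler, which we must control and, for (6), identify.

**Best-of-$N$ selection.** Huang et al. (2025) analyze one-step selection with reward error measured under the base model. Mroueh (2024) uses order statistics to bound divergences of best-of-$N$ from the base model. Lemma B.3 compares two arbitrary multistep selectors, so that error can be measured under a selector that avoids the important actions.

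## B PROOFS AND THEORETICAL DETAILS

### B.1 Basic Identities

At a fixed $z$, we regard Q-functions and selectors as vectors in $\mathbb R^N$. Telescoping $V^v$ along a trajectory of $u$ gives the performance difference identity

$$V^u(s_h)-V^v(s_h)=\mathbb E_u\Big[\sum_{i=1}^h\langle Q^v,u-v\rangle(z_i)\,\Big|\,s_h\Big].\tag{9}$$

With $u=p_K$, $v=p^\star$, and the notation of (4), it yields

$$g_K=\sum_{h=1}^H\mathbb E_{p_K}\ell_K(s_h),\qquad \ell_K(s):=\mathbb E\big[\max_jX_j-X_I\mid s\big]\ge0.\tag{10}$$

If $I_h$ is the index chosen at step $h$, then

$$\frac{d\mathbb P_u}{d\mathbb P_{p_0}}=\prod_{h=1}^HN\,u(I_h\mid z_h)\le N^H.\tag{11}$$

### B.2 Three Lemmas

**Lemma B.1 (Average value deficit).** *Let $B_k(s_i)=\mathbb E_{p_{k+1}}[\sum_{l=1}^{i-1}b_k(z_l)\mid s_i]$. At every state,*

$$K\bar\Delta(s_h)\le\frac{h\log N}\rho+2hV_{\max}+\sum_{k<K}\mathbb E_{p^\star}\Big[\sum_{i=1}^h\big(r_k(z_i)+B_k(s_i)\big)\,\Big|\,s_h\Big].\tag{12}$$

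*Consequently $\|\bar\Delta(s_h)\|_{L^q(\mathbb P_u)}\le(h/H)A_q$ for every selector $u$.*

*Proof.* Fix $z$. For probability vectors $u,v$, we have $|\langle e_k,u-v\rangle|\le r_k\operatorname{TV}(u,v)$. The vector $\log(p_{k+1}/p_k)-\rho\widehat Q_k$ is constant, so

$$\rho\langle\widehat Q_k,p_{k+1}-p_k\rangle=\mathrm{KL}(p_{k+1}\|p_k)+\mathrm{KL}(p_k\|p_{k+1}),$$

$$\rho\langle\widehat Q_k,p^\star-p_{k+1}\rangle\le\mathrm{KL}(p^\star\|p_k)-\mathrm{KL}(p^\star\|p_{k+1}).$$

Put $d_k=\langle Q_k,p_{k+1}-p_k\rangle$ and $t=\operatorname{TV}(p_{k+1},p_k)\le1$. The first relation and Pinsker's inequality give $d_k\ge4t^2/\rho-r_kt\ge-b_k$. Applying (9) to $(p_{k+1},p_k)$ and isolating step $i$ therefore gives

$$\mathbb E[d_k(z_i)\mid s_i]\le V_{k+1}(s_i)-V_k(s_i)+B_k(s_i).\tag{13}$$

Summing the second relation over $k$ gives

$$\sum_{k<K}\langle Q_k,p^\star-p_k\rangle\le\frac{\log N}\rho+\sum_{k<K}(d_k+r_k).$$

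Apply (9) to $(p^\star,p_k)$, sum over $k$, and insert this inequality and (13). Since $V_K-V_0\le2V_{\max}$, we obtain (12).

For each $k$, the last sum in (12) contains $h$ conditional expectations of $r_k$ and $h(h-1)/2$ of $b_k$. Switching between selectors at fixed steps produces a selector. By Jensen's inequality, these terms have $L^q(\mathbb P_u)$ norms at most $\|r_k\|_q$ and $\|b_k\|_q$, respectively. Minkowski's inequality finishes the proof. □

**Lemma B.2 (Perturbed ranking).** *Let $(X_j,\xi_j)_{j\le N}$ be independent copies of $(X,\xi)$, where $X$ is bounded, with density $f\le L$ and distribution function $F$. Let $I$ maximize $X_j+\xi_j$, and put $\ell(\xi)=\mathbb E[\max_jX_j-X_I]$.*

*(a) $\ell(\xi)\le2N(N-1)L\operatorname{Var}\xi$.*

*(b) Suppose $\delta_n\downarrow0$, $\zeta_n\to\zeta$ in $L^2$, and each $X+\delta_n\zeta_n$ is atomless. Then*

$$\delta_n^{-2}\ell(\delta_n\zeta_n)\to\binom N2\int f(x)^2F(x)^{N-2}\operatorname{Var}(\zeta\mid X=x)\,dx.$$

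*Proof.* (a) We may assume that $\xi$ has finite variance and mean zero. The loss is at most

$$\sum_{i\ne j}(X_i-X_j)\,\mathbf 1\{0<X_i-X_j\le\xi_j-\xi_i\}.$$

On each of these events, either $X_i-X_j\le2\xi_j^+$ or $X_i-X_j\le2\xi_i^-$. Conditioning on candidate $j$ bounds the expected contribution of the first case by $\mathbb E\int_0^{2\xi^+}Lt\,dt=2L\,\mathbb E(\xi^+)^2$. Conditioning on candidate $i$ bounds the second by $2L\,\mathbb E(\xi^-)^2$. Sum over ordered pairs.

(b) Write $S_j=X_j+\delta_n\zeta_{n,j}$ and $T=(X_1-X_2)/\delta_n$. For a further independent candidate, indexed by $3$, let

$$\Pi_n=\mathbb P(X_3<X_1,\ S_3<S_2\mid\text{candidates }1,2).$$

By symmetry we may take candidate $1$ to be the best and candidate $2$ to be the selected one, so

$$\frac{\ell(\delta_n\zeta_n)}{N(N-1)\delta_n^2}=\frac1{\delta_n}\mathbb E\big[T\,\mathbf 1\{0<T<\zeta_{n,2}-\zeta_{n,1}\}\,\Pi_n^{N-2}\big].\tag{14}$$

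Given either candidate, $T$ has density at most $L\delta_n$. As in (a), the event $T>M$ contributes at most $2L\,\mathbb E[\zeta_n^2;|\zeta_n|>M/2]$. By $L^2$ convergence, this tends to zero as $M\to\infty$, uniformly in $n$.

Fix $M$ and let $\nu_n=\delta_n^{-1}\mathbb P(\,\cdot\cap\{0<T\le M\})$. An event depending on only one of the two candidates has $\nu_n$-measure at most $LM$ times its probability. Hence $\zeta_{n,j}-\zeta_j$ and $\delta_n\zeta_{n,j}$ tend to zero in $\nu_n$-measure for $j=1,2$. Since $F$ is Lipschitz and $\delta_n\zeta_{n,3}\to0$ in probability, so does $\Pi_n-F(X_2)$.

For bounded measurable $\phi,\phi_1,\phi_2$, put $\tilde\phi_j(x)=f(x)\,\mathbb E[\phi_j(X,\zeta)\mid X=x]$. Then

$$\int\phi(T)\phi_1(X_1,\zeta_1)\phi_2(X_2,\zeta_2)\,d\nu_n=\int_0^M\phi(t)\int\tilde\phi_1(x+\delta_nt)\,\tilde\phi_2(x)\,dx\,dt.$$

By continuity of translation in $L^2(\mathbb R)$, the shift $\delta_nt$ disappears in the limit. Taking complex exponentials as test functions, we conclude that $(T,\Pi_n,\zeta_{n,1},\zeta_{n,2})$ under $\nu_n$ converges weakly to $(t,F(x),\zeta_1,\zeta_2)$ under

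$$\mathbf 1_{[0,M]}(t)\,dt\ f(x)^2dx\ \mathbb P(d\zeta_1\mid X=x)\ \mathbb P(d\zeta_2\mid X=x).$$

For $T\le M$, the integrand in (14) is bounded and is continuous off the null set $\{t=\zeta_2-\zeta_1\}$. Let $n\to\infty$ and then $M\to\infty$. The claim follows from

$$\mathbb E\Big[\int_0^{(\zeta_2-\zeta_1)^+}t\,dt\ \Big|\ x\Big]=\tfrac12\operatorname{Var}(\zeta\mid X=x).\qquad\square$$

**Lemma B.3 (Transfer between selectors).** *Let $N<q<\infty$ and $C_q=\big(N\frac{q-1}{q-N}\big)^{1-1/q}$. For any selectors $u,v$ and any bounded measurable $\phi=\phi(s_h,a_h)\ge0$,*

$$\mathbb E_u\phi\le C_q^H\,(\mathbb E_v\phi^q)^{1/q}.$$

*If $\phi$ is an indicator, $C_q^H$ may be replaced by $NC_q^{H-1}$.*

*Proof.* Let $Y_1,\dots,Y_N\ge0$ be i.i.d. with quantile function $y$, and let $\omega(t)=N(1-t)^{N-1}$. Then $\mathbb E\min_jY_j^q=\int_0^1y^q\omega$. Hölder's inequality gives

$$\mathbb E\max_jY_j\le N\!\int_0^1\!y\le N\Big(\int_0^1\!y^q\omega\Big)^{1/q}\Big(\int_0^1\!\omega^{-1/(q-1)}\Big)^{1-1/q}=C_q\big(\mathbb E\min_jY_j^q\big)^{1/q}.\tag{15}$$

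At levels $i\ge h$, put $U(s)=\mathbb E_u[\phi\mid s]$ and $Z(s)=\mathbb E_v[\phi^q\mid s]$. At level $h$, (15) with $Y_j=\phi(s,a^j)$ gives $U\le C_qZ^{1/q}$. If $U\le CZ^{1/q}$ at level $i-1$, then at level $i$,

$$U(s)\le C\,\mathbb E\max_jZ(sa^j)^{1/q}\le CC_q\big(\mathbb E\min_jZ(sa^j)\big)^{1/q}\le CC_qZ(s)^{1/q}.$$

Induct up to level $H$, use $C_q\ge1$, and apply Jensen's inequality to the initial law.

For an indicator, let $\theta=\pi_0(\phi=1\mid s)$ at level $h$. Then $U\le N\theta$ and $Z\ge\theta^N\ge\theta^q$, so the induction can start with the constant $N$. □

### B.3 Proof of Theorem 1

*Proof.* Let $m(z)=\max_j\bar\Delta(sa^j)$. Because $\bar\Delta\ge0$, the values of $\bar e-\bar\Delta$ at two candidates differ by at most $\bar r+m$. For independent copies, $\operatorname{Var}Y=\frac12\mathbb E(Y_1-Y_2)^2$. The perturbation in (4) therefore satisfies

$$\operatorname{Var}(\xi\mid s)\le\tfrac12\mathbb E[(\bar r+m)^2\mid s]+\frac{\pi^2}{6\rho^2K^2}.$$

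Lemma B.2(a) gives

$$\ell_K(s)\le N(N-1)L(s)\Big(\mathbb E[(\bar r+m)^2\mid s]+\frac{\pi^2}{3\rho^2K^2}\Big).\tag{16}$$

Modify any selector at step $h$ so that it picks a candidate maximizing $\bar\Delta$. This leaves the law of $z_h$ unchanged and makes $m(z_h)=\bar\Delta(s_{h-1})$. Lemma B.1 thus gives $\|m\|_{2q}\le\frac{H-1}HA_{2q}$. Also $\|\bar r\|_{2q}\le\varepsilon_{2q}\le A_{2q}/H$, so $\|\bar r+m\|_{2q}\le A_{2q}$. Substitute (16) into (10) and apply Hölder's inequality at each step. □

### B.4 Proof of Theorem 2

*Proof.* **Step 1: near-ties cannot be too rare.** We have $\int f_sF_s^{(N-2)/2}=2/N$. Cauchy–Schwarz on $[-V_{\max},V_{\max}]$ gives

$$\kappa(s):=\binom N2\int f_s^2F_s^{N-2}\ge\frac{N-1}{NV_{\max}}\ge\frac1{2V_{\max}}.\tag{17}$$

**Step 2: exact critics.** By (12), $W_K:=\sum_{k<K}(V^\star-V_k)$ increases to a limit $W\le H\log N/\rho+2HV_{\max}$. In (4), we have $\xi=\zeta_K/K$ with

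$$\zeta_K=G/\rho-W_K(sa)\ \longrightarrow\ G/\rho-W(sa)\quad\text{in }L^2.$$

The Gumbel term makes the scores atomless. Lemma B.2(b) gives, at each state,

$$K^2\ell_K(s)\to\binom N2\int f_s^2F_s^{N-2}\Big(\frac{\pi^2}{6\rho^2}+w_s\Big)dx.$$

By (16), $K^2\ell_K\le CL$ for a constant $C$ independent of $K$.

The logits of $p_K$ are $\rho KX_j-\rho W_K(sa^j)$, and the $X_j$ are almost surely distinct. Hence $p_K(\cdot\mid z_h)\to p^\star(\cdot\mid z_h)$ almost surely under $\mathbb P_{p_0}$. Use (11) to rewrite $K^2$ times (10) as an expectation under $\mathbb P_{p_0}$. The integrand is dominated by $CN^H\sum_hL(s_h)$, which is integrable. Dominated convergence gives the limit in (6), and (17) gives the inequality.

**Step 3: inexact critics.** Let $\varepsilon>0$. Use exact critics at steps $h\ge2$. At $h=1$, the true action value is $R(a;c)$ in every round. There use

$$\widehat Q_k(s,a)=\varepsilon\big\lfloor R(a;c)/\varepsilon+\theta(s)\big\rfloor,\qquad\theta(s)\in\{0,\tfrac12\}.$$

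These critics are uniformly $\varepsilon$-accurate.

Let $D$ be the difference between the two largest candidate rewards. If these two candidates receive the same score, the best is chosen with probability at most $1/2$, and the expected loss is at least $D/2$. If $D<\varepsilon/2$, they receive the same score for at least one of the two shifts. Choose $\theta(s)$ to maximize $\mathbb E[D;\text{same score}\mid s]$. This choice is measurable, and for every $K$,

$$\ell_K(s)\ge\tfrac14\mathbb E[D;\,D<\varepsilon/2\mid s].\tag{18}$$

The density of $D$ at $t\ge0$ is $N(N-1)\int F_s(x)^{N-2}f_s(x)f_s(x+t)\,dx$. It is continuous and equals $2\kappa(s)$ at zero. The right side of (18), divided by $\varepsilon^2$, therefore tends to $\kappa(s)/16\ge1/(32V_{\max})$.

It follows that the states where the right side of (18) is below $\varepsilon^2/(40V_{\max})$ have $\mathbb P_{p_0}$-probability tending to zero. By (11), for small $\varepsilon$ they have probability at most $1/5$ under every selector. Now (10) proves (b).

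Exact critics are admissible for every $\varepsilon$. Parts (a) and (b), together with Theorem 1 for $q=\infty$, give the final assertion. □

### B.5 Proof of Proposition 1

*Proof.* Fix $z$ and let $\Psi(y)=\rho^{-1}\log\big(N^{-1}\sum_je^{\rho y_j}\big)$. This function is convex and $\Psi(0)=0$. At $y_k=\sum_{i<k}\widehat Q_i$, its gradient is $p_k$. Hence

$$\sum_{k<K}\langle\widehat Q_k,p_k\rangle\le\Psi(y_K)\le\langle y_K,p_K\rangle.$$

Replacing the critics by true values gives $\frac1K\sum_k\langle Q_k,p_k\rangle\le\langle\bar Q,p_K\rangle+\bar r$. Averaging over candidates yields

$$\bar V(s_h)\le\mathbb E_{p_K}[\bar V(s_{h-1})+\bar r(z_h)\mid s_h].$$

Since $\bar V=R$ at level $0$, we get $\mathbb E\bar V(s_H)\le J(p_K)+H\varepsilon_1$. Lemma B.1 now gives $g_K\le A_1+H\varepsilon_1$.

For the second claim, put $\delta=1/K+\varepsilon$. By (12), there is a constant $C=C(H,N,\rho,V_{\max})$ such that, for all uniformly $\varepsilon$-accurate critics, both $1/(\rho K)$ and the range of $\bar e-\bar\Delta$ on each tuple are at most $C\delta$. With $D_j=\max_iX_i-X_j$,

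$$p_K(j\mid z)\le\min\{1,e^{-\rho K(D_j-C\delta)}\}\le e^{1-D_j/(C\delta)}.$$

Equations (10) and (11) give

$$\frac{\mathcal G(K,\varepsilon)}\delta\le N^H\sum_{h,j}\mathbb E_{p_0}\Big[\frac{D_j(z_h)}\delta\,e^{1-D_j(z_h)/(C\delta)}\Big].$$

Each integrand is at most $C$ and tends to zero pointwise as $\delta\to0$. Bounded convergence completes the proof. □

### B.6 Proof of Theorem 3

*Proof.* **Step 1: the upper bound.** Put $\Lambda=\log(1/\eta)\ge1$ and $q=N+1/\Lambda$. Since $1/N-1/q=1/(Nq\Lambda)$,

$$\eta^{1/q}\le2\eta^{1/N},\qquad C_q\le(N^2\Lambda)^{1-1/q}\le2N^2\Lambda^{1-1/N}.$$

Fix $k,h$ and let $\phi=|e_k(s_h,a_h)|/(2V_{\max})\in[0,1]$. By (7), $\mathbb E_{p_k}\phi^2\le H\eta$. Let $u$ be any selector.

If $N=2$, Lemma B.3 and $\phi^q\le\phi^2$ give $\mathbb E_u\phi\le C_q^H(H\eta)^{1/q}$. If $N\ge3$, its indicator form and Markov's inequality give

$$\mathbb E_u\phi=\int_0^1\mathbb P_u(\phi>t)\,dt\le NC_q^{H-1}(H\eta)^{1/q}\int_0^1t^{-2/q}dt\le3NC_q^{H-1}(H\eta)^{1/q}.$$

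In both cases, $\mathbb E_u\phi\le2\sqrt H(2N^2)^H\psi(\eta)$.

Now $r_k\le2\max_j|e_k(s,a^j)|$, and a selector may pick the maximizing candidate. Thus $\varepsilon_1\le8\sqrt H(2N^2)^HV_{\max}\psi(\eta)$. The error terms in Proposition 1 total at most $\frac12H(H+3)\varepsilon_1\le2H^2\varepsilon_1$. This proves (a).

**Step 2: an instance for the lower bound.** Let the context be uniform on $\{1,\dots,n\}$ with $n\ge8/\eta$. It affects neither the proposal nor the reward. Start at $x_H=0$, and let each candidate add an independent $\mathrm{Exp}(1)$ increment. Set $R=V_{\max}\phi_T(x_0)$, where

$$\phi_T(x)=\begin{cases}\min\{1,e^{x-T}\},&N=2,\\ \mathbf 1\{x\ge T\},&N\ge3,\end{cases}\qquad\quad l=\begin{cases}H,&N=2,\\ H-1,&N\ge3.\end{cases}$$

Let $v$ select the smallest increment. Then $x_0$ has density $x^{H-1}e^{-x}/(H-1)!$ under $p_0$ and $N^Hx^{H-1}e^{-Nx}/(H-1)!$ under $v$. Integration gives, as $T\to\infty$ and with constants depending only on $H$ and $N$,

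$$\mathbb E_{p_0}\phi_T\asymp T^le^{-T},\qquad\mathbb E_v\phi_T^2\asymp T^le^{-NT},\qquad\mathbb E_v\phi_T=o(\mathbb E_{p_0}\phi_T).$$

For $N=2$, the last relation follows from $\mathbb E_v\phi_T\le e^{-T}\mathbb E_ve^{x_0}=2^He^{-T}$.

By continuity, choose $T$ with $\mathbb E_v\phi_T^2=\eta/4$. For small $\eta$, we have $T\asymp\log(1/\eta)$ and

$$\mathbb E_{p_0}\phi_T\asymp\eta^{1/N}T^{l(1-1/N)}\asymp\psi(\eta).\tag{19}$$

Define the *steering critic* $Q^\circ(s,a)=V_{\max}e^{-|a-x|}$, where $x$ is the sample in $s$. Let $v_M$ be the softmax selector with logits $\rho MQ^\circ$. It converges to $v$ on almost every tuple as $M\to\infty$. By (11) and bounded convergence, for small $\eta$ we can fix an integer $M$ with

$$\mathbb E_{v_M}\phi_T^2\le\eta/2,\qquad\mathbb E_{v_M}\phi_T\le\tfrac12\mathbb E_{p_0}\phi_T.\tag{20}$$

**Step 3: the critics.** Treat the contexts one at a time, and use exact critics on contexts that are still waiting. If the turn of a context begins at round $k_0$, proceed on that context as follows.

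1. For $k_0$ rounds, use the negatives of its earlier critics. This resets its accumulated score to zero.
2. For $M$ rounds, use $Q^\circ$. Its selector is now $v_M$, and its turn ends.
3. Use the zero critic in all later rounds, so that its selector remains $v_M$.

All these critics are bounded by $V_{\max}$. Waiting contexts contribute nothing to (7), and the active context contributes at most $4V_{\max}^2/n\le\eta V_{\max}^2/2$. On a finished context, Jensen's inequality and (20) bound the mean-square error at each step by

$$\mathbb E_{v_M}\big[Q^{v_M}(s_h,a_h)^2\big]\le\mathbb E_{v_M}R^2\le\eta V_{\max}^2/2.$$

So (7) holds in every round. After finitely many rounds, $p_K=v_M$ on all contexts. From then on, $g_K\ge J(p_0)-J(v_M)\ge\frac12V_{\max}\mathbb E_{p_0}\phi_T$, and (19) proves (b). □

### B.7 Proof of Proposition 2

*Proof.* The positive constants $c,C$ may change from line to line. Write $V_h^\star(x)$ for the optimal value at level $h$ and $\mathbf e$ for the first coordinate vector. We claim that $V_h^\star$ is nondecreasing and that

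$$V_h^\star(x+t\mathbf e)-V_h^\star(x)\ge ct\,e^{-C|x|},\qquad0\le t\le1.\tag{21}$$

This holds for $h=0$. For $h\ge1$, put $\mu=\lambda_hx+\mu_h(x)$, so that $V_h^\star(x)=\mathbb E\max_jV_{h-1}^\star(\mu+\sigma_hZ_j)$ with standard Gaussian $Z_j$. Monotonicity is inherited. Replacing $x$ by $x+t\mathbf e$ raises $\mu$ by at least $\lambda_ht\mathbf e$. The increment in (21) is therefore at least $c\lambda_ht\,\mathbb E\min_je^{-C|\mu+\sigma_hZ_j|}$. Since $|\mu|\le|x|+C$, the claim follows by induction.

Condition on the last $d-1$ Gaussian coordinates $Z'$, and let $\chi(y)=V_{h-1}^\star(\mu+\sigma_h(y,Z'))$. By (21), $\chi$ is increasing and, almost everywhere,

$$\chi'(y)\ge ce^{-C(|x|+|Z'|+|y|)}.$$

The standard normal density is thus at most $Ce^{C(|x|+|Z'|)}\chi'$ almost everywhere. The increments of an increasing function dominate the integral of its derivative. Hence the conditional probability that $\chi$ lies in an interval is at most $Ce^{C(|x|+|Z'|)}$ times the length of that interval. Averaging over $Z'$ shows that we may take $L(s)=Ce^{C|x|}$.

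Under $p_0$, each $x_h$ is a Gaussian vector plus a bounded vector, so it has all exponential moments. By (11), these moments are bounded uniformly over selectors. □

### B.8 Scope

The asymptotic statements keep $H$ and $N$ fixed, and Theorem 2 and Proposition 1 also fix the instance and $\rho$. Like (1), our bounds are not numerically informative at the experimental setting $K=4$, $H=50$ of Anonymous (2026). We have not verified Assumption 2 for their trained networks.

Assumption 3 concerns population risk, so applying it to a particular critic class requires a separate generalization bound. Theorem 3(b) concerns the floor for large $K$ and leaves room for better guarantees under early stopping.
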